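# Recognizing Planar Seymour Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A connected graph is a Seymour graph if, for every even node set $T$, the minimum size of a $T$-join equals the maximum number of disjoint $T$-cuts. We prove that planar Seymour graphs can be recognized in polynomial time. Dually, one can decide in polynomial time whether, in a given planar graph, the cut condition guarantees edge-disjoint paths for every choice of demand edges. The proof rests on a characterization valid for all connected graphs: a graph is not Seymour if and only if at most six factor-contractions expose a totally odd subdivision of $K_4$ or of the prism. This also gives linear time recognition for graphs of bounded treewidth.

## 1 Conservative Graphs and Disjoint Cuts

In a bipartite graph with weights $\pm1$, the absence of negative cycles can always be certified by disjoint cuts. We show how to decide whether a given planar graph has the same property.

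Throughout, $G$ is a connected graph, possibly with loops and parallel edges. For $X\subseteq V(G)$, let $N(X)$ be the set of nodes outside $X$ with a neighbor in $X$, and let $N[X]=X\cup N(X)$.

A weighting $w:E(G)\to\{-1,+1\}$ is *conservative* if no cycle has negative weight. A *complete packing* is a family of disjoint cuts that covers the negative edges and has exactly one negative edge in each cut. $G$ is a *Seymour graph* if every conservative weighting has a complete packing. The negative edge sets of conservative weightings are exactly the minimum $T$-joins, for the various sets $T$, so this agrees with the definition in the abstract.

Seymour showed that bipartite graphs [17] and series-parallel graphs [16] have this property. Gerards [8] found a larger class containing both, which can be recognized in polynomial time. For a single given weighting, deciding whether a complete packing exists is NP-complete even in planar graphs [11].

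A *zero cycle* is a cycle of weight zero. The following observation is standard.

**Remark 1.1** *If a conservative weighting of $G$ has two zero cycles whose union is not bipartite, then $G$ is not Seymour.*

*Proof:* Suppose there is a complete packing. The cut of each negative edge of a zero cycle contains a positive edge of that cycle. By counting, the packing covers every zero cycle. So the cuts partition each cycle of the union into even sets, a contradiction. □

In a subdivision of $K_4$ or of the triangular prism, the nodes of degree three are the *branch nodes* and the subdivided edges are the *threads*. The three threads joining the two triangles of a prism are its *rungs*. The subdivision is *odd* if its subdivided triangles are odd cycles and its subdivided quadrangles are even. It is *totally odd* if every thread has odd length.

Ageev, Kostochka and Szigeti [3] proved the following *coNP*-characterization, conjectured by Sebő (see also [2]).

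**Theorem 1.2** *$G$ is not Seymour if and only if some conservative weighting has two zero cycles whose union is an odd $K_4$ or an odd prism.*

Call a nonempty set $B\subseteq V(G)$ *critical* if $G[B]-v$ has a perfect matching for every $v\in B$. A *factor-contraction* shrinks $N[B]$ to one node, for a critical set $B$. We perform it by contracting a spanning tree of $G[N[B]]$ all of whose edges have an end in $B$. All other edges are kept, possibly as loops. When $|B|=1$ this is the contraction of a star, the operation *Contract* of Conforti and Rizzi [5].

Ageev, Benchetrit, Sebő and Szigeti [1] showed that $G$ is not Seymour exactly when some sequence of factor-contractions leads to a graph containing a totally odd $K_4$ or prism. Neither [1] nor [3] gives a recognition algorithm. Our first result bounds the length of the sequence by an absolute constant.

**Theorem 1.3** *$G$ is not Seymour if and only if at most six factor-contractions turn $G$ into a graph containing a totally odd $K_4$ or a totally odd prism.*

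Our main result is the following.

**Theorem 1.4** *There is a polynomial time algorithm that decides whether a planar graph is a Seymour graph.*

Call a planar graph $G$ *routable* if the following holds for every $F\subseteq E(G)$: if no cut has more edges in $F$ than outside $F$, then $G-F$ has edge-disjoint paths joining the ends of the edges of $F$. The cycles of the planar dual are the minimal cuts of $G$, and its cuts are the Eulerian subgraphs of $G$. So $G$ is routable if and only if its dual is Seymour. This is the application that motivated [17].

**Corollary 1.5** *It can be decided in polynomial time whether a planar graph is routable.*

In Section 2 we prove Theorem 1.3 from Sebő's theorem on distances [15], in the form proved in [5]. In Section 3 we show that in the plane the six contractions can be replaced by a bounded number of paths and closed curves. In Section 4 we show that a planar Seymour graph of large treewidth has a large bipartite block after two nodes are deleted. Section 5 combines these facts.

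The algorithm is of theoretical interest only. Its exponent is very large, and its last step uses an existence theorem from [9]. For non-planar graphs we obtain an algorithm only when the treewidth is bounded.

## 2 Six Contractions

We use the following facts on critical sets [10].

- A single node and the node set of an odd cycle are critical.
- Adding an odd ear to a critical set gives a critical set.
- If $B$ is critical and $|B|>1$, then $G[B]$ has an odd cycle, not a loop, whose contraction leaves a critical set.
- If $B$ is critical and $M$ is a perfect matching of $G[B]-b$, then every node of $B$ is reached from $b$ by an even $M$-alternating path in $G[B]$.

### 2.1 Contract

The next lemma is known [1]. We include its short proof.

**Lemma 2.1** *Let $B$ be critical. If $G'=G/N[B]$ is not Seymour, then neither is $G$.*

*Proof:* Let $z$ be the new node. Take a weighting of $G'$ and zero cycles $C_1,C_2$ as in Theorem 1.2. We keep the weights of the edges not contained in $N[B]$. If $z\notin C_1\cup C_2$, give the other edges weight $+1$ and apply Remark 1.1.

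Otherwise $z$ has degree two or three in $C_1\cup C_2$, so some edge at $z$ belongs to each $C_i$ that contains $z$. Let $u\in N(B)$ be its end, and let $b\in B$ be a neighbor of $u$. Give weight $-1$ to $ub$ and to a perfect matching of $G[B]-b$, and weight $+1$ to all other edges in $N[B]$.

The new negative edges form a matching that covers only one node of $N(B)$. Hence in $G[N[B]]$ all cycles, and all paths between nodes of $N(B)$, have nonnegative weight. The remaining edges of any cycle of $G$ form an Eulerian subgraph of $G'$. So the weighting is conservative.

Every node of $N(B)$ is joined to $u$ by an even alternating path of weight zero. These paths extend $C_1,C_2$ to zero cycles of $G$. They also extend an odd cycle of $C_1\cup C_2$ to an odd closed walk in the union of the new cycles. Apply Remark 1.1. □

A totally odd $K_4$ or prism is the union of two Hamiltonian cycles of that subdivision, both alternating with respect to one perfect matching. Making only this matching negative gives a conservative weighting. So Remark 1.1 and Lemma 2.1 prove the "if" part of Theorem 1.3.

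### 2.2 Grow

A *core* is a single node or an odd cycle. Three paths are *legs* of a core $O$ if they start on $O$ and are otherwise disjoint from $O$ and from each other. The *position* of a node on a leg is its distance from the start, measured along the leg.

**Lemma 2.2** *Let $O$ be a core with three legs. Let $K\supseteq V(O)$ meet each leg in a proper initial segment, and suppose that every leg node in $N(K)$ has odd position. Then there is a critical set $B$ with $V(O)\subseteq B\subseteq K$ such that the last node of each leg in $N[B]$ has odd position.*

*Proof:* Consider the critical subsets of $K$ that consist of $V(O)$ and an initial segment of even length of each leg. $V(O)$ is one of them. Let $B$ be a maximal one.

Suppose a leg node $h\in N(B)$ has even position. Then $h\notin N(K)$, so $h\in K$. The part of the leg from $B$ to $h$, followed by an edge from $h$ to $B$, is an odd ear inside $K$. This contradicts maximality. Finally, the last node of a leg in $N[B]$ belongs to $N(B)$. □

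### 2.3 Levels

We use Sebő's theorem [15] in the form given in Section 4 of [5].

**Theorem 2.3** *Let $w$ be a conservative weighting of a connected bipartite graph. Let $r$ be a node, and let $\lambda(v)$ be the minimum weight of a path from $r$ to $v$. Let $\mathcal D$ consist of the node sets of the components of the subgraphs induced by $\{v:\lambda(v)\le i\}$, for all integers $i$.*

*Then $|\lambda(u)-\lambda(v)|=1$ for every edge $uv$, so the cuts $\delta(D)$, $D\in\mathcal D$, partition the edges. The cut $\delta(D)$ has no negative edge if $r\in D$, and exactly one otherwise.*

The family $\mathcal D$ is laminar. If $D\in\mathcal D$ is not the whole node set, its *level* is the maximum of $\lambda$ on $D$, and $D^+$ denotes the smallest member properly containing it. The members containing a node $v$ form a chain with levels $\lambda(v),\lambda(v)+1,\dots$

The following is the "only if" part of Theorem 1.3, with an extra property needed in Section 3.

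**Theorem 2.4** *If $G$ is not Seymour, there are graphs $G=G_0,G_1,\dots,G_k$ with $k\le6$ such that:*

*(i) $G_j=G_{j-1}/N[B_j]$ for a critical set $B_j$ of $G_{j-1}$;*

*(ii) no node of $N(B_j)$ was created by an earlier contraction;*

*(iii) $G_k$ contains a totally odd $K_4$ or prism.*

*Proof:* Take $w$ and $H=C_1\cup C_2$ from Theorem 1.2. Obtain $\tilde G$ by subdividing every edge once and giving both halves its weight. Then $\tilde G$ is bipartite and conservative. Apply Theorem 2.3 to $\tilde G$, with $r$ a branch node of $H$. The value of $\lambda$ is even on the nodes of $G$ and odd on the new nodes. The *trace* of $D\in\mathcal D$ is the set of branch nodes in $D$.

*Step 1: How the cuts meet $H$.* Each term of the sum $0=w(C_i)=\sum_D w(C_i\cap\delta(D))$ is nonnegative, hence zero. So $C_i\cap\delta(D)$ is either empty or consists of the negative edge of $\delta(D)$ and one positive edge. Thus $\delta(D)$ contains at most three edges of $H$, and none if $r\in D$.

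If the trace of $D$ is empty, then $\delta(D)$ meets $H$ in no edge, or in two edges of one thread, with total weight zero.

Suppose the trace is nonempty and $r\notin D$. Since $K_4$ and the prism are 3-edge-connected, $\delta(D)$ meets exactly three threads, each once. Its edge on a thread is negative if the thread lies in both cycles, and positive otherwise. The trace is one of the following:

- a single branch node $c\ne r$; let $n_c$ count these members of $\mathcal D$;
- all branch nodes except $r$; let $n_r$ count these members;
- in a prism, the three branch nodes of the triangle avoiding $r$. We denote this set by $T$ for the rest of the proof, and let $n_T$ count these members.

*Step 2: Parities.* By Step 1, the weight in $\tilde G$ of a thread $uv$ has absolute value $n_u+n_v$, or $n_u+n_v+n_T$ if the thread is a rung. These equations determine the numbers $n_v$, which therefore do not depend on $r$.

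The weight of a thread in $\tilde G$ is twice its weight in $G$, and the latter has the parity of its length. For a triangle with branch nodes $a,b,c$, it follows that $n_a,n_b,n_c$ have the same parity and an odd sum. So every $n_v$ is odd, and $n_T$ is even.

Let $X=\{v:n_v\equiv3 \pmod 4\}$. Modulo 2, the length in $G$ of the thread $uv$ is
$$1+|X\cap\{u,v\}|,\quad\text{plus } n_T/2 \text{ if } uv \text{ is a rung.}\tag{1}$$
We choose $r\notin X$ if possible.

*Step 3: Neighbors of a set of odd level.* Let $D$ have odd level $i$. Suppose that $D$ and $D^+$ have the same trace, which is a single node or $T$. Put $K=D\cap V(G)$. We claim that in $G$:

(a) $N[K]\subseteq D^+$.

(b) Let $P$ be a thread from a node $c$ of the trace to a branch node outside it. Then every $h\in N(K)$ on $P$ has position congruent to $q/2$ modulo 2, where $q$ counts the members $D'\in\mathcal D$ with $c\in D'\subseteq D$.

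Let $vh$ be an edge of $G$ with $v\in K$ and $h\notin K$. Then $\lambda(v)\le i-1$, so the midpoint of this edge is in $D$. Hence $\lambda(h)=i+1$ and $h\in D^+$, which proves (a).

Every member containing $h$ therefore contains $D^+$, and so contains $c$. Thus the members separating $c$ from $h$ are exactly the $q$ members in (b). By Step 1, their cuts all contribute the same value $\pm1$ to the weight of $P$ between $c$ and $h$, and every other cut contributes zero. This subpath has weight $\pm q/2$ in $G$, which proves (b).

*Step 4: Contracting at branch nodes.* Let $c\in X\setminus\{r\}$, and let $D_c$ be the second smallest member containing $c$. Its level is odd. Since $n_c\ge3$, both $D_c$ and $D_c^+$ have trace $\{c\}$. By Step 3 with $q=2$, Lemma 2.2 applies to the core $c$, its three threads, and $K=D_c\cap V(G)$. It gives a critical set $B_c$ with $N[B_c]\subseteq D_c^+$.

The sets $D_c^+$ are pairwise disjoint, and $D_c^+$ meets $H$ only in initial segments of the threads at $c$. So the sets $N[B_c]$ can be contracted one after another, and (ii) holds. After contracting $N[B_c]$, we restart each thread at $c$ from its last node in $N[B_c]$. This changes the parity of these three threads and of no other.

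Suppose first that $X$ contains all branch nodes. By (1), either $H$ is totally odd, or $H$ is a prism whose only even threads are its rungs. In the second case we contract at the three nodes of $T$, and we are done.

Now let $r\notin X$, and contract at all nodes of $X$. This takes at most five contractions and turns $H$ into a subdivision $H'$ in a graph $G'$. By (1) we are done, unless $H$ is a prism and $n_T\equiv2\pmod4$. In that case the even threads of $H'$ are exactly its rungs.

*Step 5: Contracting at the triangle.* Let $D$ be the smallest member with trace $T$. Its level is $\lambda(a)+n_a$ for any $a\in T$, which is odd. As $n_T\ge2$, the set $D^+$ also has trace $T$. Each set contracted in Step 4 is inside $D$ or disjoint from $D^+$.

Apply Step 3 to the rung at $a\in T$, with $q=n_a+1$. Its nodes in $N(K)$ have odd position in $H$ if $a\notin X$, and even position if $a\in X$. In both cases they have odd position in $H'$.

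So Lemma 2.2 applies in $G'$ to the image of $K$, with the triangle of $H'$ at $T$ as core and the rungs as legs. Let $B$ be the resulting set. The only previously created nodes in $N[B]$ lie on the core, hence in $B$, so (ii) holds. By (a), $N[B]$ avoids the other triangle. Contracting $N[B]$ leaves an odd part of each rung, and we obtain a totally odd $K_4$. □

**Corollary 2.5** *Being a Seymour graph is expressible in monadic second-order logic with node and edge sets. Hence, for every fixed $t$, it can be tested in linear time on graphs of treewidth at most $t$.*

*Proof:* Quantify over at most six critical sets and over the edge sets contracted with them. A node of a contracted graph is a component of the edges contracted so far. Criticality and the presence of a totally odd $K_4$ or prism are then statements about connectivity and perfect matchings. The algorithm follows from [4, 6]. □

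Theorem 1.3 also shows that deleting loops and parallel copies of edges does not affect the Seymour property.

## 3 Fences

A critical set can be arbitrarily complicated. For graphs drawn on the sphere, we replace it by a few paths and one closed curve around them.

A *claw* is a core with three legs of odd length, which start at distinct nodes if the core is a cycle. The last nodes of the legs are its *feet*. The next lemma is a variant of standard facts on ear decompositions [10].

**Lemma 3.1** *If $B$ is critical and $u_1,u_2,u_3\in N(B)$ are distinct, there is a claw with feet $u_1,u_2,u_3$ and all other nodes in $B$.*

*Proof:* This is clear if $|B|=1$. Otherwise contract an odd cycle $C$ of $G[B]$ to a node $o$, so that the resulting set is critical, and take a claw by induction. We may assume that it contains $o$. Any two nodes of $C$ are joined by an even arc, which is trivial if they coincide.

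If $o$ has degree two in the claw, insert an even arc.

Suppose $o$ is the whole core. If the legs start at distinct nodes of $C$, take $C$ as the core. If two of them start at the same node, take that node as the core and extend the third leg by an even arc.

Finally suppose $o$ has degree three and lies on a cyclic core. Let the core enter $C$ at $a$ and $b$, and let the leg start at $d$. Close the core by the even arc from $a$ to $b$. If $d$ is not on this arc, it divides the complementary odd arc into two parts. Extend the leg by the even part. □

A *scheme* is a graph $\Pi$ of maximum degree three whose edges are labelled odd or even, together with certain node sets called *cells*. The schemes of *order* 0 are $K_4$ and the prism, with all edges odd and no cells.

A scheme of order $k+1$ arises from one of order $k$ by *expanding* a node $z$ of degree three:

- Delete $z$ and give its three edges new ends $f_1,f_2,f_3$, keeping their labels.
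- Add a core, which is a single node or a triangle with an odd number of odd edges.
- Join each $f_i$ to the core by an odd edge, using distinct nodes if the core is a triangle.
- Make the core a new cell, with *feet* $f_1,f_2,f_3$. In each older cell containing $z$, replace $z$ by all the new nodes.

Feet have degree two and are never expanded. Deleting the feet of a cell leaves two components, one of which is the cell. There are finitely many schemes of each order.

A plane graph $G$ *realizes* $\Pi$ if the following exist:

- a subdivision $H\subseteq G$ of $\Pi$ in which each edge becomes a path of the prescribed parity;
- pairwise disjoint simple closed curves, one for each cell, called *fences*. A fence meets $G$ only in nodes, meets $H$ exactly in the feet of its cell, and separates the cell from the remaining nodes of $\Pi$.

**Theorem 3.2** *A plane graph is not Seymour if and only if it realizes a scheme of order at most six.*

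*Proof:* We prove the "if" part by induction on the order. Order 0 was settled in Section 2.1.

Consider the cell created by the last expansion, and let $\Delta$ be the closed disc on its side of its fence. The part of $H$ in $\Delta$ is a claw. Every other fence has its feet outside $\Delta$ and avoids the boundary of $\Delta$, so it is disjoint from $\Delta$.

Apply Lemma 2.2 to the claw, with $K$ the set of nodes in the interior of $\Delta$. The resulting set $N[B]$ lies in $\Delta$. Contract it and restart each leg from its last node in $N[B]$. What remains of each leg has even length, so $G/N[B]$ realizes the scheme preceding the last expansion. By induction and Lemma 2.1, $G$ is not Seymour.

Conversely, take $G_0,\dots,G_k$ from Theorem 2.4. We show, for $j=k,\dots,0$, that $G_j$ realizes a scheme of order at most $k-j$ with no fence passing through a node created by a contraction. This holds for $j=k$.

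Suppose it holds for $G_j$, with subdivision $H$. Put $B=B_j$, and let $z$ be the node replacing $N[B]$. The fences avoid $z$, and all uncontracted edges were kept. So we may regard the fences as curves in the drawing of $G_{j-1}$ that avoid $N[B]$. If $z\notin H$, there is nothing more to do.

Otherwise consider the ends in $N(B)$ of the two or three edges of $H$ at $z$. If they all coincide, $H$ is already a subgraph of $G_{j-1}$. If there are exactly two distinct ends, join them by an even path through $B$. In both cases the same scheme is realized.

If there are three distinct ends, replace $z$ by the claw of Lemma 3.1. It remains to draw a fence around it. Temporarily add the arcs of the old fences to $G_{j-1}$ as edges. After deleting $N[B]$, let $Z$ be the component containing $H-z$. It contains all old fences. Put $S=N(Z)\subseteq N(B)$.

Both $Z$ and its complement are connected. So some simple closed curve crosses each edge of $\delta(Z)$ once and meets nothing else. The edges of $\delta(Z)$ at any one node $u\in S$ are consecutive on this curve, because any two other nodes of $S$ are joined through $B$. We can therefore pull the curve onto each node of $S$ in turn. The result is a simple closed curve that meets the graph exactly in $S$ and separates $B$ from $Z$.

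This is the required fence. By Theorem 2.4(ii), it passes through no node created by a contraction. □

## 4 Large Grids

We use a theorem of Geelen, Gerards, Reed, Seymour and Vetta [7]. Attaching odd paths to a bipartite grid is a standard method, see also Reed [12].

**Theorem 4.1** *For every node set $A$ of a graph and every $k\ge1$, either there are $k$ disjoint odd paths with both ends in $A$, or some set of at most $2k-2$ nodes meets all such paths.*

We also use the fact that any two distinct nodes of a 2-connected non-bipartite graph are joined by paths of both parities.

**Theorem 4.2** *For every $s$ there is $t$ with the following property. Every simple planar Seymour graph $G$ of treewidth greater than $t$ has a set $U$ of at most two nodes such that $G-U$ has a bipartite block with at least $s+2$ nodes.*

*Proof:* Draw $G$ on the sphere. By [13], $G$ has a grid minor as large as we wish, provided $t$ is large. Fix disjoint trees of $G$ for the points of the grid, and one edge of $G$ for each grid edge. Paths, cycles and other subgraphs of the grid of maximum degree three then *lift* to subdivisions in $G$.

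A *box* is a rectangular subgrid, with at least three rows and three columns, that avoids the border of the grid. The lifted perimeter of a box $Q$ separates the trees of the points inside it from the trees of the points outside $Q$. Let $\Delta(Q)$ be the closed disc on the inner side. Disjoint boxes have disjoint discs. Let $L(Q)$ be the block containing the lifted perimeter in the subgraph drawn in $\Delta(Q)$.

Choose in the grid a subdivision of $K_4$ and six large disjoint boxes, one for each thread. Each box is crossed along one row by its own thread and meets no other thread. If none of the six blocks $L(Q)$ were bipartite, we could reroute the lifted threads inside them and obtain a totally odd $K_4$. So $L(Q)$ is bipartite for some large box $Q$. Let $\chi$ be its 2-coloring, with values modulo 2.

Put $Q_3=Q$, and obtain $Q_2,Q_1,Q_0$ by removing the perimeter repeatedly. Take seven columns of $Q_0$, at distance at least ten from each other and from its sides. Follow each lifted column upwards, and call its last node in $\Delta(Q_0)$ its *terminal*. Four of these columns, say $a<b<c<d$, have terminals of the same color. Let $A$ be the set of these four terminals.

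Let $G'$ consist of $A$, the nodes outside $\Delta(Q_0)$, and the edges among them that have an end outside $\Delta(Q_0)$. Apply Theorem 4.1 to $G'$ with $k=2$.

*Case 1: There are two disjoint odd paths with ends in $A$.* They run outside $\Delta(Q_0)$ and do not cross. Choose rows $\rho_1,\dots,\rho_5$ of $Q_0$ from top to bottom, at distance at least ten from each other and from its top and bottom. Extend the paths down the four columns.

- If the paths join $a$ to $b$ and $c$ to $d$, close both along $\rho_4$. Add three rungs between $b$ and $c$, along $\rho_1,\rho_2,\rho_3$.
- If they join $b$ to $c$ and $a$ to $d$, close them along $\rho_4$ and $\rho_5$ respectively. Add three rungs between $a$ and $b$, along $\rho_1,\rho_2,\rho_3$.

We obtain a subdivided prism $H$. Apart from the two odd paths, it lies in $L(Q)$. Call the two threads containing these paths *special*. Modulo 2, a thread $uv$ has length $\chi(u)+\chi(v)$, plus one if it is special.

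The other seven threads form a ladder. Let $\tau$ be a 2-coloring of the six branch nodes that gives different colors to the ends of each of these seven threads. The ends of a special thread then have the same color. Put $X=\{v:\tau(v)\ne\chi(v)\}$. Every thread $uv$ has length $1+|X\cap\{u,v\}|$ modulo 2.

For a branch node $v$, the set $N[v]$ lies in the disc of the $3\times3$ box centered at the grid point of $v$. These discs are disjoint. Every neighbor of $v$ on $H$ is reached from $v$ along a thread inside $L(Q)$, so it has odd position. Contracting $N[v]$ for all $v\in X$ therefore gives a totally odd prism. This contradicts Theorem 1.3.

*Case 2: A set $U$ of at most two nodes meets all odd paths of $G'$ with ends in $A$.* One of the lifted perimeters of $Q_1,Q_2,Q_3$ avoids $U$. Call it $R$, and let $L$ be the block of $G-U$ containing $R$. As $Q$ is large, $L$ has at least $s+2$ nodes.

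The cycle $R$ divides $L$ into an inner and an outer part. Both contain $R$ and are 2-connected. The inner part is contained in $L(Q)$, so it is bipartite.

Two of the four lifted columns avoid $U$, and they join their terminals to distinct nodes of $R$. If the outer part were not bipartite, we could connect these two nodes in it by a path of either parity. This would give an odd path of $G'-U$ with ends in $A$.

So both parts are bipartite. Their 2-colorings can be chosen to agree on $R$, and hence $L$ is bipartite. □

**Corollary 4.3** *Every simple 4-connected planar Seymour graph of sufficiently large treewidth can be made bipartite by deleting at most two nodes.*

*Proof:* $G-U$ is a single block. □

## 5 The Algorithm

We need Schrijver's algorithm for disjoint paths, in the extended form of [14] that restricts each path to its own set of arcs. We state only the undirected case.

**Theorem 5.1** *For fixed $k$, the following problem is solvable in polynomial time. Given a planar graph, $k$ pairs of nodes and edge sets $E_1,\dots,E_k$, decide whether there are node-disjoint paths $P_1,\dots,P_k$ such that $P_i$ joins the $i$-th pair and uses only edges of $E_i$.*

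**Lemma 5.2** *Fix $s\ge1$. Suppose we are given a simple plane graph $G$, a set $U$ of at most two nodes, and a bipartite block $L$ of $G-U$ with at least three nodes. Suppose every component of $G-U-V(L)$ has at most $s$ nodes. Then we can decide in polynomial time whether $G$ is Seymour.*

*Proof:* By Theorem 3.2, it suffices to test whether $G$ realizes a fixed scheme $\Pi$.

We first turn fences into cycles. A *corner* of a face is an occurrence of a node on its boundary walk. Inside each face, say with $q$ corners, draw $q$ concentric cycles crossed by $q$ radial paths, one starting at each corner. Let $G^+$ be the resulting plane graph, and let $E^+$ be the set of new edges.

Consider a realization of $\Pi$. A fence that enters and leaves a node through the same corner can be pushed off that node. This never happens at a foot, because there the fence crosses $H$. In each face, the arcs of the fences now form a non-crossing pairing of some corners. Such a pairing can be routed disjointly in the new edges, using deeper concentric cycles for enclosing pairs.

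So the fences may be taken to be disjoint cycles in $E^+$, each meeting $H$ exactly in the feet of its cell and crossing $H$ there. Conversely, such cycles are fences, since deleting the feet leaves only two components of $H$.

Next we show that $H$ has boundedly many edges outside $L$. A component $Y$ of $G-U-V(L)$ has at most one neighbor in $L$, and $H$ is 2-connected. So if $H$ meets $Y$, then either $H$ has an edge from $Y$ to $U$, or $H$ has at most one node outside $Y$. At most six edges of $H$ meet $U$, so $H$ meets at most six such components. Hence it has at most $6+18s$ edges outside $L$.

Now enumerate all choices of:

- the images of the nodes of $\Pi$;
- the edges of $H$ and of the fences at these nodes;
- the edges of $H$ outside $L$;
- the paths to which the chosen edges belong, and their order and direction on these paths.

There are polynomially many choices. Each leaves a bounded number of disjoint connecting paths to be found. These have prescribed ends and must avoid the other chosen nodes. The paths belonging to $H$ must lie in $L$, and those belonging to fences must lie in $E^+$.

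The parity of a path in $L$ is determined by its ends. The crossings at the feet are determined by the chosen edges. So both conditions can be checked in advance, and Theorem 5.1 applied to $G^+$ decides the rest. □

A graph is *$(s,c)$-unbreakable* if it has no separation $(V_1,V_2)$ with $|V_1\cap V_2|\le c$, $|V_1\setminus V_2|>s$ and $|V_2\setminus V_1|>s$. Lokshtanov, Ramanujan, Saurabh and Zehavi [9] proved the following.

**Theorem 5.3** *For every sentence $\psi$ of counting monadic second-order logic and every $c$, there is $s$ such that the following holds. If $\psi$ can be evaluated in time $O(n^d)$, for some $d>4$, on $(s,c)$-unbreakable graphs with $n$ nodes, then it can be evaluated in time $O(n^d)$ on all graphs.*

*Proof of Theorem 1.4:* We may assume that the input is simple. By Corollary 2.5 and Kuratowski's theorem, there is a sentence $\psi$ saying that a graph is simple, connected, planar and Seymour. Let $s$ be given by Theorem 5.3 for $\psi$ and $c=3$, and let $t$ be given by Theorem 4.2 for $s$.

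On an $(s,3)$-unbreakable graph $G$, we evaluate $\psi$ as follows.

1. Reject $G$ unless it is simple, connected and planar.
2. If $G$ has treewidth at most $t$, use Corollary 2.5.
3. Otherwise try all sets $U$ of at most two nodes, looking for a bipartite block $L$ of $G-U$ with at least $s+2$ nodes. If there is none, reject $G$. This is correct by Theorem 4.2.
4. If $U$ and $L$ are found, apply Lemma 5.2.

To justify the last step, let $Y$ be a component of $G-U-V(L)$. Then $|N(Y)|\le3$, and at least $s+1$ nodes of $L$ lie outside $N[Y]$. Since $G$ is unbreakable, $|Y|\le s$, as Lemma 5.2 requires.

All four steps take polynomial time, since $s$ and $t$ are constants. Theorem 5.3 completes the proof. □
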